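# APPROXIMATIONS BY OBDDs: SHORT PROOFS FOR RANDOM VARIABLE ORDERINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krause, Savický and Wegener showed that, for most variable orderings, small OBDDs cannot approximate the direct storage access function or the inner product function. This paper gives short, self-contained proofs of both theorems. The first follows from one union bound over the tables that an OBDD can output, and the second from Parseval's identity. The only tail estimate needed is Hoeffding's inequality. Both proofs give somewhat stronger statements than the original ones.

## 1 INTRODUCTION

Ordered binary decision diagrams, introduced by Bryant [4], represent Boolean functions by reading the variables in a prescribed order. The choice of this order can make the difference between linear and exponential size.

**Definition 1.** Let π be an ordering of a set of Boolean variables. A *π-OBDD* is a directed acyclic graph with one source, whose sinks carry constants 0 or 1. Every other node tests a variable and has one outgoing edge for each of its two values. Along each path, the tested variables form a subsequence of π. An input selects a path from the source, and the sink at its end gives the output. The *size* is the number of nodes.

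**Definition 2.** i) Let $n=2^k$. The *direct storage access function* is $\mathrm{DSA}_n(a,x)=x_a$. Its $k$ *address variables* are read as a number $a\in\{0,\dots,n-1\}$, and $x_0,\dots,x_{n-1}$ are its *data variables*.

ii) Let $n$ be even. The *inner product function* is $\mathrm{IP}_n(x,y)=x_1y_1\oplus\dots\oplus x_{n/2}y_{n/2}$.

**Definition 3.** We write $\Pr(g=f)$ for the fraction of inputs on which $g$ and $f$ agree. If it is at least $c$, then $g$ is a *$c$-approximation* of $f$.

Krause, Savický and Wegener [9] (journal version [10]) proved that both functions are hard to approximate for most orderings. They treat $\mathrm{DSA}_n$ by a chain of entropy inequalities, and $\mathrm{IP}_n$ by a partition into rectangles and Lindsey's lemma. Bollig and Wegener [3] extended their results to more general models, and Gronemeier [7] treated further functions.

We reprove both theorems of [9]. From that paper we keep the choice of the quantities to be counted on the two sides of a cut. Three further ideas are borrowed.

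- Counting answer vectors is a known way to prove the one-way lower bound for the index problem, due to Kremer, Nisan and Ron [11]; see Roughgarden [12, Section 2.4]. The same kind of union bound underlies Occam's razor [2].
- Allocating variables to players at random in order to study random orders appears in the work of Chakrabarti, Cormode and McGregor [5].
- The orthogonality used for $\mathrm{IP}_n$ is the fact behind Lindsey's lemma, see [1].

Our main simplification is to apply the count to the whole data vector at once, although the address is divided between the players. Section 4 compares the proofs. We need three standard tools.

**Cuts.** A *cut* divides π into an initial segment, owned by Alice, and the rest, owned by Bob. Given an assignment to Alice's variables, follow a π-OBDD from the source until it first reaches a sink or a node testing one of Bob's variables. Call this the *cut node* of the assignment. The cut node and the values of Bob's variables determine the output.

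**Random cuts.** Give each variable independently to Bob with probability $p$, and otherwise to Alice. List Alice's variables in uniformly random order, followed by Bob's in uniformly random order. We call this a *$p$-random cut*. The procedure is invariant under renaming the variables, so the resulting ordering is uniformly distributed. Hence, if the cut has some property with probability $q$, then at least a fraction $q$ of all orderings have a cut with that property.

**Hoeffding's inequality [8].** Let $Z$ be the average of $m$ independent random variables with values in $\{0,1\}$, not necessarily identically distributed. For every $\eta>0$,

$$\Pr(Z\ge \mathrm E[Z]+\eta)\le e^{-2\eta^2m}\qquad\text{and}\qquad \Pr(Z\le \mathrm E[Z]-\eta)\le e^{-2\eta^2m}.\tag{1}$$

## 2 THE DIRECT STORAGE ACCESS FUNCTION

If we run an approximation of $\mathrm{DSA}_n$ on all $n$ addresses, we obtain a table that should resemble the data vector. Once Bob's data are fixed, a small OBDD with a typical ordering can produce only $e^{o(n)}$ tables. These are too few to resemble a random vector.

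**Theorem 1.** *Let $0<\delta<\varepsilon$ be constants and let $n$ be large enough. For at least a fraction $1-n^{-2\varepsilon^2/\ln 2}$ of the orderings π, no π-OBDD of size at most $e^{n^\delta}$ represents a $(\frac12+\varepsilon)$-approximation of $\mathrm{DSA}_n$.*

This implies [9, Theorem 1], which has the same fraction and size bound but excludes only $(\frac12+\varepsilon+n^{-(\varepsilon-\delta)/2})$-approximations. The proof rests on one lemma, which we first apply and then prove.

**Lemma 1.** *Suppose that a cut of π gives Bob $b$ address variables and $d$ data variables. If $g$ has a π-OBDD of size $s$, then for every $\eta>0$,*

$$\Pr(g=\mathrm{DSA}_n)\le \frac12+\frac d{2n}+\eta+s^{n/2^b}e^{-2\eta^2n}.$$

*Proof of Theorem 1.* We may assume $\varepsilon\le\frac12$. Put $\eta=(\varepsilon-\delta)/6$ and take a $p$-random cut with $p=\varepsilon+\delta+2\eta=2\varepsilon-4\eta$. By (1), the inequalities

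$$b\ge(\delta+\eta)k\qquad\text{and}\qquad d\le(2\varepsilon-3\eta)n\tag{2}$$

both hold except with probability at most $e^{-2(\varepsilon+\eta)^2k}+e^{-2\eta^2n}$. For large $n$, this is less than $e^{-2\varepsilon^2k}=n^{-2\varepsilon^2/\ln2}$.

If π has a cut satisfying (2) and $s\le e^{n^\delta}$, then $s^{n/2^b}\le \exp(n^{1-\eta})$. Lemma 1 gives

$$\Pr(g=\mathrm{DSA}_n)\le\frac12+\varepsilon-\frac\eta2+\exp\left(n^{1-\eta}-2\eta^2n\right),$$

which is less than $\frac12+\varepsilon$ for large $n$. □

*Proof of Lemma 1.* It suffices to prove the bound for each fixed assignment to Bob's data variables. The other $n-d$ bits of $x$ remain uniformly random. Define the table

$$T(x)=\bigl(g(0,x),\dots,g(n-1,x)\bigr),$$

and let $\mathrm{agr}(w,x)$ be the fraction of positions in which a word $w\in\{0,1\}^n$ agrees with $x$. The probability to be bounded is $\mathrm E[\mathrm{agr}(T(x),x)]$.

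Given $x$, list the cut nodes reached for the $n/2^b$ assignments to Alice's address variables. This list determines $T(x)$. Indeed, to find $g(a,x)$, start at the node listed for Alice's part of $a$, and continue according to Bob's part of $a$ and his fixed data. Hence $T$ takes at most $s^{n/2^b}$ values.

For a fixed word $w$, the quantity $\mathrm{agr}(w,x)$ is the average of $n-d$ independent fair bits and $d$ constant bits. Its mean is at most $\frac12+\frac d{2n}$. By (1), it exceeds $c=\frac12+\frac d{2n}+\eta$ with probability at most $e^{-2\eta^2n}$. Since $\mathrm{agr}\le1$, a union bound over the values of $T$ gives

$$\mathrm E[\mathrm{agr}(T(x),x)]\le c+\Pr\bigl(\mathrm{agr}(T(x),x)>c\bigr)\le c+s^{n/2^b}e^{-2\eta^2n}.\qquad\square$$

Theorem 1 is now proved. We close the section with a comment showing that the same argument finds the exact exponent for the exceptional orderings. Let

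$$D(\beta\|p)=\beta\log_2\frac\beta p+(1-\beta)\log_2\frac{1-\beta}{1-p}.$$

For constants $0<\beta<p<1$, the probability of at most $\beta k$ successes in $k$ independent trials with success probability $p$ is $2^{-(D(\beta\|p)+o(1))k}$, see Chernoff [6].

**Corollary 1.** *Let $0<\delta<2\varepsilon<1$. The fraction of orderings π for which some $(\frac12+\varepsilon)$-approximation of $\mathrm{DSA}_n$ has a π-OBDD of size at most $e^{n^\delta}$ is $n^{-D(\delta\|2\varepsilon)+o(1)}$.*

*Proof.* Let $\eta>0$ be any small enough constant and let $n$ be large. As above, a cut satisfying (2) excludes such an OBDD. A $(2\varepsilon-4\eta)$-random cut therefore gives the upper bound $n^{-D(\delta+\eta\|2\varepsilon-4\eta)+o(1)}$.

Conversely, a $(2\varepsilon+\eta)$-random cut satisfies the two independent conditions $b\le\delta k$ and $d\ge2\varepsilon n$ with probability $n^{-D(\delta\|2\varepsilon+\eta)+o(1)}$. For such a cut, let the OBDD store all address bits and those data bits of Bob whose index is consistent with Alice's address bits. There are at most $2^b\le n^\delta$ such data bits. The OBDD outputs the addressed bit if it was stored, and 0 otherwise. It is correct with probability $\frac12+\frac d{2n}\ge\frac12+\varepsilon$, and its size is at most $(n+k)n2^{n^\delta}+2\le e^{n^\delta}$.

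Now let $\eta$ tend to 0 in both bounds. □

## 3 THE INNER PRODUCT FUNCTION

For the inner product, orthogonality takes the place of the union bound. A small OBDD leaves Bob with few subfunctions, and each of them correlates well with only few parity functions.

**Theorem 2.** *Let $0<\delta<1/8$ and let $n$ be even. For at least a fraction $1-e^{-4\delta^2n}$ of the orderings π, every $g$ with a π-OBDD of size at most $2^{\delta n}$ satisfies*

$$\Pr(g=\mathrm{IP}_n)\le\frac12+2^{-\frac18(1-8\delta)n-1}.$$

For $\delta<1/9$ we have $\frac18(1-8\delta)>\frac1{16}(1-9\delta)$. The right-hand side is then strictly below the threshold $\frac12+2^{-\frac1{16}(1-9\delta)n-\frac12}$ of [9, Theorem 2]. The fraction and the size bound are the same, so that theorem follows.

A cut *splits* the pair $x_i,y_i$ if the two variables have different owners.

**Lemma 2.** *Suppose that a cut of π splits $t$ pairs. If $g$ has a π-OBDD of size $s$, then*

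$$\Pr(g=\mathrm{IP}_n)\le\frac12+\frac12\sqrt{s\,2^{-t}}.$$

*Proof of Theorem 2.* A $\frac12$-random cut splits each of the $n/2$ pairs independently with probability $\frac12$. By (1) with $m=n/2$ and $\eta=2\delta$, we have $t\ge(\frac14-\delta)n$ except with probability at most $e^{-4\delta^2n}$. Insert this bound and $s\le2^{\delta n}$ into Lemma 2. □

*Proof of Lemma 2.* It suffices to prove the bound for each fixed assignment to the variables outside the split pairs. Let $u,v\in\{0,1\}^t$ be the remaining inputs of Alice and Bob, numbered so that $\mathrm{IP}_n$ becomes $u_1v_1\oplus\dots\oplus u_tv_t$ or its negation. Put

$$\chi_u(v)=(-1)^{\mathrm{IP}_n(u,v)},\qquad \varphi_u(v)=(-1)^{g(u,v)},\qquad \langle\varphi,\psi\rangle=2^{-t}\sum_v\varphi(v)\psi(v).$$

The $2^t$ functions $\chi_u$ form an orthonormal basis: if $u_i\ne u'_i$, then flipping $v_i$ changes the sign of $\chi_u(v)\chi_{u'}(v)$. The function $\varphi_u$ is determined by the cut node, so the set $\Phi$ of all $\varphi_u$ consists of at most $s$ unit vectors. By Cauchy's inequality and Parseval's identity,

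$$\begin{aligned}
\bigl(2\Pr(g=\mathrm{IP}_n)-1\bigr)^2
&=\Bigl(2^{-t}\sum_u\langle\chi_u,\varphi_u\rangle\Bigr)^2
\le2^{-t}\sum_u\langle\chi_u,\varphi_u\rangle^2\\
&\le2^{-t}\sum_{\varphi\in\Phi}\sum_u\langle\chi_u,\varphi\rangle^2
=2^{-t}|\Phi|\le s\,2^{-t}.\qquad\square
\end{aligned}$$

The random cut also settles a detail in [9]. The proof of Lemma 4 there ends with a deviation of $\delta n/8$ in $n/4$ fair trials, for which (1) gives only $e^{-\delta^2n/8}$. The argument above supplies the bound $e^{-4\delta^2n}$ claimed in the theorem.

## 4 COMPARISON AND CONCLUSION FOR GENETIC PROGRAMMING

The proof for $\mathrm{DSA}_n$ in [9] forms a separate index problem for each assignment to Alice's address variables, and these problems have different lengths. Each is bounded using a Fano-type inequality, subadditivity and concavity of entropy, a Taylor estimate and Cauchy's inequality. A further concavity argument combines the bounds.

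Substituting the counting proof from [12] would remove the entropy. It would still leave the separate problems, a bound depending on their lengths, and their recombination. Lemma 1 removes these as well. It never asks how Alice's data variables are spread over her partial addresses, and it needs a single union bound, just as the plain index problem does.

For $\mathrm{IP}_n$, one chain of inequalities replaces the rectangle partition, Lindsey's lemma and two optimizations over the sides of the rectangles. In both theorems, the random cut makes the relevant counts exactly binomial, so no urn model or comparison of distributions is needed. These comparisons concern the report [9]; we have not examined the proofs in [3] and [10].

The consequences for genetic programming in [9, Corollaries 2 and 3] say that a fixed random ordering is unlikely to permit much compression of random training examples. Their derivation uses only the statements of the two theorems, so it applies unchanged with the proofs given here.
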